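# Optimal Discrete-Time Scheduling of Synchronous Periodic Tasks in Polynomial Time per Slot for Boundedly Many Affinity Masks or Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronous periodic implicit-deadline tasks in discrete time, on platforms where a flow network specifies which tasks may run together. Processor affinities are the main example. A schedule meeting all deadlines is known to exist whenever a fluid schedule exists, but the known constructions span the whole hyperperiod. We give a deterministic online scheduler that is proportionate-fair on every feasible task set, including fully loaded ones. For $N$ tasks in $q$ classes and an input of $L$ bits, it takes $N^{O(q)}\mathrm{poly}(L)$ time in every slot and uses $\mathrm{poly}(L)$ memory. It is therefore polynomial for a fixed number of distinct affinity masks on any number of processors, and for arbitrary masks on a fixed number of processors. Periods enter these bounds only through their bit length. For unrestricted $q$, the time per slot is $\mathrm{poly}(L,1/\varepsilon)$ if the platform can carry $1+\varepsilon$ times the load. The main step shows that the decision at time $t$ needs a lookahead proportional to $t$, whatever the periods are. Polynomial time at full load with unrestricted $q$ remains open.

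## 1 Introduction

A flow network can express many restrictions on a real-time schedule, and an integral flow gives a schedule that switches tasks only at clock ticks. The drawback is size. For periodic tasks, the usual network covers the hyperperiod $H$, which can be exponential in the length of the input.

Cho and Easwaran (2018) avoid this on identical processors. They build a network for the active jobs only and reserve the fluid rates for later jobs. These reservations are fractional, so their discrete-time algorithm, fn-EDF, obtains integral ones by running the boundary-fair scheduler BF in the background. The method thus requires an optimal discrete-time scheduler to be available already.

To our knowledge, no efficient scheduler of this kind was known for tasks with arbitrary processor affinities, even on a fixed number of processors. This paper constructs one from the fluid schedule alone.

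### 1.1 Motivational examples

A task $\tau_i=(C_i,P_i)$ needs $C_i$ slots in each period of length $P_i$. Its utilization is $u_i=C_i/P_i$. The *fluid schedule* serves it continuously at rate $u_i$.

**Definition 1 (Pfairness; Baruah et al., 1996).** A schedule is *proportionate-fair*, or *Pfair*, if by each integer time $t$ every task $\tau_i$ has run for $\lfloor u_it\rfloor$ or $\lceil u_it\rceil$ slots.

A Pfair schedule meets every deadline, because $u_it$ is an integer at each multiple of $P_i$.

**Definition 2 (RT-optimality).** A scheduler is *RT-optimal* if it meets all deadlines whenever the platform can carry the fluid schedule.

Affinities cause two difficulties. Table 1 illustrates the first.

*Table 1. A task set that fully loads two processors.*

| Task | $C_i$ | $P_i$ | Affinity mask |
|---|---|---|---|
| $\tau_1$ | 1 | 2 | {1} |
| $\tau_2$ | 1 | 3 | {1} |
| $\tau_3$ | 1 | 7 | {1} |
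| $\tau_4$ | 6 | 7 | {2} |
| $\tau_5$ | 1 | 6 | {1, 2} |

Task $\tau_5$ must use processor 1 exactly once in 42 slots, although no period exceeds 7. A scheduler may therefore have to place events that are as rare as once per hyperperiod.

The second difficulty is that processor shares cannot be rounded separately. Suppose that tasks $(1,2)$ and $(1,5)$ are pinned to a processor, leaving a share of $3/10$ for migrating work. A Pfair allocation of that share may take the two slots in $[2,4)$. The task $(1,2)$ then misses a deadline. Moir and Ramamurthy (1999) observed failures of this kind.

### 1.2 Contribution

Call two tasks members of the same *class* if they enter the platform network at the same node, for example because they have the same mask. Let there be $N$ synchronous periodic implicit-deadline tasks in $q$ classes, and let $L$ be the binary input length. We prove the following.

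1. There is a deterministic Pfair, hence RT-optimal, scheduler with worst-case time $N^{O(q)}\mathrm{poly}(L)$ per slot and memory $\mathrm{poly}(L)$ (Theorems 1 and 2). The bound includes all preprocessing.
2. With $q$ distinct affinity masks on $M$ processors, the exponent is $O(\min\{q,M\})$ (Corollary 1).
3. For any $q$, the time per slot is $\mathrm{poly}(L,1/\varepsilon)$ if the platform can carry $1+\varepsilon$ times the load (Theorem 3).

The algorithm rounds the fluid schedule beyond the point to which it commits. It chooses the rounding so that rare events seldom occur much too early. We show that such a rounding can be steered back to the fluid schedule, which makes the committed part safe. The lookahead at time $t$ is at most $N^{O(q)}(t+1)$ slots, so its computation can be spread over the preceding slots.

*Table 2. Comparison with earlier results.*

| Reference | Platform | Guarantee | Computation |
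|---|---|---|---|
| Baruah et al. (1996) | identical | Pfair | polynomial per slot |
| Cho and Easwaran (2018) | identical | all deadlines, discrete time | pseudo-polynomial per event |
| Moir and Ramamurthy (1999) | pinned and global tasks | Pfair | spans $H$ |
| Baruah and Brandenburg (2013) | affinities | all deadlines, continuous time | polynomial |
| Mendoza-Cadena et al. (2026) | matroids | Pfair | spans $H$ |
| Arndt et al. (2026) | matroids | fairness within $O(1)$ | polynomial per slot |
| This paper | flow networks | Pfair | $N^{O(q)}\mathrm{poly}(L)$ per slot |

Section 2 presents the algorithm and its analysis. Section 3 discusses its cost and scope, Section 4 reviews related work, and Section 5 concludes.

## 2 Scheduling Algorithms

### 2.1 System model

There are $N\ge2$ tasks with integer parameters $1\le C_i\le P_i$. Task $\tau_i$ releases jobs at $0,P_i,2P_i,\dots$, and each job is due at the next release. Slot $t$ is the interval $[t,t+1)$, and $H$ is the least common multiple of the periods. An *online* scheduler receives the task set and outputs one slot at a time.

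The tasks are partitioned into $q$ nonempty classes. The *platform* is a directed network with integer capacities, a sink, and a separate *entry node* for each class. A set of tasks may run in a slot if one unit per task can be routed simultaneously from the tasks' entry nodes to the sink.

For affinities, each entry node has a unit arc to every processor in its mask, and every processor has a unit arc to the sink. Other networks can limit the number of busy processors in nested clusters, or make the tasks of a class mutually exclusive.

Let $U_g$ be the total utilization of class $g$. The task set is *feasible* if the supplies $U_g$ can be routed to the sink by a fractional flow. Averaging any valid schedule over $[0,H)$ shows that this condition is necessary. One maximum-flow computation tests it and returns a flow whose values are multiples of $1/H$.

If $U=\sum_i u_i$ is not an integer, we add a dummy task of utilization $\lceil U\rceil-U$. It has its own class and its own unit arc to the sink. We then have $n\le N+1$ tasks in $k\le\min\{q+1,n\}$ classes, with integral total utilization.

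### 2.2 Flow network model

A *valued graph* is a directed multigraph with a rational value and a rational unit cost on every arc. Its cost is the sum of value times unit cost. The *divergence* of a node is its outgoing value minus its incoming value. Some nodes are *marked*, and every unmarked node must have integral divergence. A *rounding* replaces each value by its floor or ceiling and preserves the divergence of every unmarked node.

The next lemma is standard cycle cancellation, in the form needed here.

**Lemma 1 (Network reduction).** Let $G$ be a valued graph with $\beta$ marked nodes. In polynomial time we can compute a valued forest $S$, called its *summary*, with the same marked nodes, at most $2\beta$ arcs, and all values in $(0,1)$. Each rounding of $S$ lifts in polynomial time to a rounding of $G$, and the following hold.

- (a) At a marked node, the divergences in $S$ and $G$ differ by an integer. A rounding and its lift change them by the same amount.
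- (b) The change in the cost of $G$ is at most the change in the cost of $S$.
- (c) Every common denominator of the values of $G$ is one for $S$. Each unit cost in $S$ is a signed sum of unit costs of distinct arcs of $G$.

In particular, if no node is marked, we obtain a rounding of $G$ that does not increase its cost.

*Proof.* While the nonintegral arcs contain an undirected cycle, push flow around it in a direction that does not increase the cost. Stop as soon as one of its arcs becomes integral. This preserves all divergences and keeps each value between its original floor and ceiling.

When no such cycle remains, record and delete the integral arcs, and subtract the floors from the other values. The result is a forest.

We may reverse an arc, replacing its value $w$ by $1-w$ and negating its unit cost. This shifts divergences by integers, and it leaves unchanged the effect of a rounding on divergences and cost.

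An unmarked node cannot have degree one, because its divergence is integral. If it has degree zero, delete it. If it has degree two, orient its arcs as a path. Their values differ by an integer and lie in $(0,1)$, so they are equal. Replace them by one arc with that value and the sum of their unit costs.

Every remaining unmarked node has degree at least three, so there are at most $2\beta$ arcs. Undoing the replacements, reversals and subtractions, and restoring the recorded arcs, defines the lift. Each operation preserves (a)–(c). ∎

Apply Lemma 1 to the feasible platform flow, with the $k$ entry nodes marked. The sink may be left unmarked because the total utilization is integral. We call the summary the *platform forest* and its arcs *links*. There are at most $2k$ links. By reversing links, we ensure that each has a value $w\in(0,1/2]$, called its *rate*.

### 2.3 Problem formulation

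A task is *light* if $u_i\le1/2$ and *heavy* otherwise. An *event* of a light task is a slot in which it runs. An event of a heavy task is a slot in which it does not run. Put $\rho_i=\min\{u_i,1-u_i\}$. Pfairness says that $\tau_i$ has had $\lfloor\rho_it\rfloor$ or $\lceil\rho_it\rceil$ events by time $t$. Tasks with $\rho_i=0$ always run.

A task is *slow* if $0<\rho_i<1/(8n)$. In each class, the slow light tasks form one *queue* and the slow heavy tasks form another. A queue handles the first event of each of its members. This grouping is what makes the exponent depend on $q$ rather than $N$.

We describe a schedule by cumulative *counters*. Table 3 gives each counter $c$ a fluid value $x_c(t)$, a lower bound $\ell_c(t)$ and an upper bound. All finite bounds are integers.

*Table 3. The counters.*

| Counter | Fluid value $x_c(t)$ | Lower bound $\ell_c(t)$ | Upper bound |
|---|---|---|---|
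| link of rate $w$ | $wt$ | $0$ | $\infty$ |
| task with $\rho_i>0$, not slow | $\rho_it$ | $\lfloor x_c(t)\rfloor$ | $\lceil x_c(t)\rceil$ |
| slow task | $\max\{0,\rho_it-1\}$ | $\lfloor x_c(t)\rfloor$ | $\lceil x_c(t)\rceil$ |
| queue $Q$ | $\sum_{i\in Q}\min\{1,\rho_it\}$ | $\#\{i\in Q:\rho_it\ge1\}$ | $\#Q$ |

There are at most $n+4k\le5n$ counters. We write $\Delta y(t)=y(t+1)-y(t)$ and $r_c(t)=\Delta x_c(t)$, and we index the counter of $\tau_i$ by $i$.

For a node $v$ of the platform forest, let $\sigma_{vc}=1$ for links leaving $v$ and $\sigma_{vc}=-1$ for links entering $v$. At an entry node, also let $\sigma_{vc}=-1$ for the light task and queue counters of its class, and $\sigma_{vc}=1$ for the heavy ones. All other coefficients are zero.

At every integer time,
$$\sum_c\sigma_{vc}\,x_c(t)\in\mathbb Z. \tag{1}$$
At an unmarked node, this holds because its divergence is integral. At the entry node of class $g$, the links contribute $tU_g$ modulo 1 by Lemma 1(a), and the other counters contribute $-tU_g$ modulo 1.

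**Definition 3 (Trajectory).** A *trajectory* on a time interval assigns a real value $y_c(t)$ to each counter at each integer time, subject to three constraints.

- (T1) Each $y_c(t)$ lies within the bounds of Table 3.
- (T2) Each $\Delta y_c(t)$ is nonnegative. For link and task counters, it is at most 1.
- (T3) $\sum_c\sigma_{vc}\bigl(y_c(t)-x_c(t)\bigr)=0$ for every node $v$.

For a slow task, put $h_i=\lfloor1/\rho_i\rfloor$. A trajectory is *clean* if $y_i(h_i+1)=0$ for every slow task with $h_i+1$ in the interval.

The fluid values $x$ form a trajectory.

**Lemma 2 (From trajectories to schedules).** A clean integral trajectory with $y(0)=0$ defines a Pfair schedule. The tasks and the platform flow of slot $t$ are computable in polynomial time from $y(t)$ and $y(t+1)$.

*Proof.* Give a task an event whenever its counter increases. Give the successive units of a queue counter to the queue's members, one each, in nonincreasing order of $\rho_i$.

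By the queue's lower bound, a slow task has received its queue event once $\rho_it\ge1$. That event therefore occurs no later than slot $h_i$. By cleanness, the task's own counter increases only after slot $h_i$. Hence no task has two events in one slot.

A slow task has had zero or one event while $0<\rho_it<1$, and $1+y_i(t)$ events afterwards. So (T1) gives Pfairness for all tasks.

By (T2) and (T3), the link increments in a slot are a rounding of the platform forest. At the entry node of class $g$, this rounding changes the divergence by the number of running tasks of that class minus $U_g$. Its lift is an integral platform flow that carries exactly the running tasks. It respects the capacities because they are integers. ∎

**Lemma 3 (Bounded deviation).** Every trajectory satisfies $|y_c(t)-x_c(t)|\le2n$.

*Proof.* By (T1), the absolute deviations of the task counters sum to at most $n$, and so do those of the queues. For a link, sum (T3) over the nodes on one side of it in its tree. All other links cancel. The link's deviation is therefore a signed sum of task and queue deviations. ∎

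### 2.4 Returning to the fluid schedule

Let $\eta$ be the largest power of two not exceeding $1/(40n^2)$. Set
$$J=4k,\qquad \alpha=8J,\qquad b=8\alpha\log_2(1/\eta),\qquad K=2^b=N^{O(q)}.$$
There are at most $J$ links and queues.

Let $T_0$ be the smallest power of two that is at least $8n$. Put $T_{-1}=0$, $T_j=K^jT_0$ for $j\ge0$, and $W_j=[T_j,T_{j+1})$.

For $t\ge1$, let $\hat t$ be the largest power of two not exceeding $t$. Give slot $t$ the *weight* $1/\hat t$. Each window $W_j$ with $j\ge0$ then has total weight $b$.

A counter cannot decrease. If it is ahead of its fluid value, it has to wait for the fluid value to catch up. The next definition limits this wait to a multiple of the current time.

**Definition 4 (Thinness).** Slot $t$ is *thin* for $y$ if
$$y_c(t)-x_c(t)\le\alpha\,\hat t\,r_c(t)\quad\text{for every counter }c. \tag{2}$$
The trajectory is *thin on $W_j$* if its thin slots in $W_j$ have total weight at least $b/4$.

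Given $y$ on $[T_j,T_{j+1}]$, define a mixing coefficient $s$ by $s(T_j)=\eta$ and
$$s(t+1)=\begin{cases}\min\{1,\ s(t)+\delta(t)\}&\text{if slot }t\text{ is thin},\\ s(t)&\text{otherwise.}\end{cases}$$
Here $\delta(t)$ is the largest power of two not exceeding $s(t)/(\alpha\hat t)$. Put
$$X(t)=\bigl(1-s(t)\bigr)\,y(t)+s(t)\,x(t). \tag{3}$$

**Lemma 4 (Return).** Let $j\ge0$, and let $y$ be a trajectory that is thin on $W_j$. Then $X$ is a trajectory on $[T_j,T_{j+1}]$, and
$$\sum_c|X_c(T_j)-y_c(T_j)|\le\tfrac14,\qquad X(T_{j+1})=x(T_{j+1}).$$

*Proof.* Constraints (T1) and (T3) are convex and concern one time each, so $X$ satisfies them.

For (T2), write $s=s(t)$, $s'=s(t+1)$ and $z=y_c(t)-x_c(t)$. Then
$$\Delta X_c(t)=(1-s')\,\Delta y_c(t)+s'\,r_c(t)-(s'-s)\,z. \tag{4}$$
If the slot is not thin, then $s'=s$ and (4) is a convex combination of valid increments.

If the slot is thin, then $0\le s'-s\le s/(\alpha\hat t)$. By (2), $(s'-s)z\le s\,r_c(t)$, so (4) is nonnegative. For link and task counters, $r_c(t)\le1/2$. Lemma 3 and $\hat t\ge8n$ give $(s'-s)|z|\le s/2$. Hence (4) is at most $1-s'+s'/2+s/2\le1$.

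At time $T_j$, the total difference between $X$ and $y$ is at most $\eta\cdot5n\cdot2n\le1/4$.

Finally, suppose that $s(T_{j+1})<1$. Then every thin slot has multiplied $s$ by at least
$$1+\frac1{2\alpha\hat t}\ \ge\ 2^{1/(2\alpha\hat t)}.$$
The thin slots have weight at least $b/4$, so $s(T_{j+1})\ge\eta\,2^{b/(8\alpha)}=1$. This is a contradiction. ∎

### 2.5 The scheduler on the discrete-time model

The scheduler works in phases $j=-1,0,1,\dots$. Phase $j$ makes the schedule on $W_j$ final and produces a tentative schedule on $W_{j+1}$. It does so by rounding a fractional trajectory $X$ on $[T_j,T_{j+2}]$, represented as a valued graph $G_j$ with no marked nodes.

**The graph.** There is one *layer* for each slot $t$. It contains a copy of the platform forest, with value $\Delta X_c(t)$ on link $c$. For each light task or queue counter $c$, it also contains two arcs:

- an arc of value $\Delta X_c(t)$ from a node $(c,t)$ to this layer's copy of the entry node of $c$;
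- an arc of value $X_c(t+1)$ from $(c,t+1)$ to $(c,t)$.

For heavy counters, both arcs point the other way and keep the same values.

An additional first layer represents the whole past. It is built in the same way, with $X(T_j-1)$ interpreted as zero. At the other end, all nodes $(c,T_{j+2})$ are merged into one.

The nodes $(c,t)$ with $t<T_{j+2}$ have divergence zero. The forest nodes have integral divergence by (1) and (T3). The merged node does too, since all divergences sum to zero.

Every rounding of $G_j$ defines an integral trajectory $Y$ on $[T_j,T_{j+2}]$, obtained by summing the rounded increments. Preserved divergences give (T3) and make the cumulative arcs agree with these sums. Constraints (T1) and (T2) hold because their bounds are integers.

**The cost.** Call slot $t$ *special* if $t=h_i$ for some slow task. For a slot that is not special, define
$$a_Y(t)=\sum_{\substack{c\text{ a link or queue}\\ r_c(t)>0}}\frac{Y_c(t)-\ell_c(t)}{\hat t\,r_c(t)}.$$
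Let $y(T_j)$ be the integral state already committed. The cost is
$$\Phi(Y)=\sum_c|Y_c(T_j)-y_c(T_j)|\;+\!\!\sum_{\substack{i\text{ slow}\\T_j\le h_i<T_{j+2}}}\!\!Y_i(h_i+1)\;+\;\frac1{4Jb}\sum_{\substack{t\in W_{j+1}\\ \text{not special}}}\frac{a_Y(t)}{\hat t}. \tag{5}$$

Since $y_c(T_j)$ is an integer, each absolute value is affine between $\lfloor X_c(T_j)\rfloor$ and $\lceil X_c(T_j)\rceil$. Thus $\Phi$ is, up to a constant, a linear cost on the arcs of $G_j$.

> **Algorithm 1.** Start with $y(0)=0$. For $j=-1,0,1,\dots$:
>
> 1. On $[T_j,T_{j+1}]$, let $X=x$ if $j=-1$. Otherwise define $X$ from the tentative trajectory by (3).
> 2. On $[T_{j+1},T_{j+2}]$, let $X=x$.
> 3. Find a rounding $Y$ of $G_j$ with $\Phi(Y)\le\Phi(X)$.
> 4. Set $y=Y$ on $[T_j,T_{j+2}]$. Execute $W_j$ according to Lemma 2, and keep $W_{j+1}$ as tentative.

### 2.6 RT-optimality

**Lemma 5 (Extension).** After phase $j$, the function $y$ is a clean integral trajectory on $[0,T_{j+2}]$ that is thin on $W_{j+1}$. The phase does not change $y$ on $[0,T_j]$.

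*Proof.* We use induction on $j$. The function $X$ is a trajectory: this is immediate for $j=-1$, and otherwise it follows from the induction hypothesis and Lemma 4. Lemma 1 shows that line 3 can be carried out. We bound the three terms of $\Phi(X)$.

*First term.* It is zero for $j=-1$ and at most $1/4$ otherwise, by Lemma 4.

*Second term.* For a slow task, $x_i(h_i+1)\le\rho_i<1/(8n)$. The tentative trajectory is clean, so $X_i(h_i+1)\le x_i(h_i+1)$. The term is therefore at most $1/8$.

*Third term.* In a slot that is not special, every link and queue satisfies
$$x_c(t)-\ell_c(t)=t\,r_c(t). \tag{6}$$
This is clear for links. In a queue, a member with $\rho_it\ge1$ contributes zero to both sides. Any other member has $t\le h_i$, hence $t+1\le h_i$, and contributes $\rho_it$ to both sides. Since $X=x$ on $W_{j+1}$, we get $a_X(t)\le Jt/\hat t<2J$. The window has weight $b$, so the term is at most $1/2$.

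It follows that
$$\Phi(Y)\le\Phi(X)\le7/8.$$
All three terms of $\Phi(Y)$ are nonnegative, and the first two are integers. Those two therefore vanish. So $Y$ starts exactly in the committed state, and the combined trajectory is clean.

The third term is less than 1. Hence the nonspecial slots of $W_{j+1}$ with $a_Y(t)>\alpha=8J$ have weight less than $b/2$. The special slots have weight at most $n/T_0\le1/8$. The remaining slots have weight at least $b/4$. We check (2) in each of them.

- For a link or queue with $r_c(t)>0$, it follows from $a_Y(t)\le\alpha$ and $\ell_c(t)\le x_c(t)$.
- A queue with $r_c(t)=0$ has $\rho_it\ge1$ for all its members, by (6). Its two bounds coincide, so its deviation is zero.
- A slow task with $t<h_i$ has deviation zero.
- Every other task counter has $r_c(t)=\rho_i$ and $\rho_it\ge1$. Its deviation is less than $1\le2\hat t\,r_c(t)$.

Thus $y$ is thin on $W_{j+1}$. ∎

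**Theorem 1.** For every feasible synchronous periodic implicit-deadline task set on a flow network platform, Algorithm 1 produces a Pfair schedule. It is therefore RT-optimal in discrete time.

*Proof.* By Lemma 5, the executed windows join into one clean integral trajectory starting at zero. Apply Lemma 2. ∎

### 2.7 Time and memory per slot

The graph $G_j$ is too large to store. We keep summaries of it and recompute its layers when they are needed.

A *piece* of $G_j$ is a sequence of consecutive layers. Its marked nodes are those that also meet arcs outside the piece. There are $O(n)$ of them. A *generator with warm-up $D$* is a deterministic procedure that takes $D$ preparatory steps and then outputs one layer per step.

**Lemma 6 (Streaming rounding).** Suppose that a piece of $m$ layers has a generator with warm-up $D$. Let $B\ge n$ bound its time per step, its memory, and the bit length of a common denominator of all values and unit costs. Then:

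- (a) A summary of the piece can be computed in $D+O(m)$ steps.
- (b) Given a rounding of this summary, its lift has a generator with warm-up $D+O(m)$.

In both cases, the time per step and the memory are $\mathrm{poly}(B,\log m)$.

*Proof.* Pad the piece with empty layers so that its length is a power of two. Form a complete binary tree of blocks, where a block at level $d$ has $2^d$ layers.

Summarize a single layer by Lemma 1. For a larger block, take the union of the summaries of its halves, unmark the nodes that have become internal, and apply Lemma 1 again. The newly unmarked nodes have integral divergence by Lemma 1(a).

Properties (a)–(c) of Lemma 1 are preserved when the lifts are composed. Every summary has $O(n)$ arcs, and its numbers have $\mathrm{poly}(B,\log m)$ bits.

For (a), scan the layers in order and merge two sibling summaries as soon as both are complete. The scan stores $O(\log m)$ summaries and performs $O(\log m)$ merges per step.

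For (b), run one such scan for each level $d$, each with its own copy of the input generator. During the warm-up, move scan $d$ ahead by $2^d$ layers. Afterwards, advance each unfinished scan by one layer per output step.

When the output reaches the start of a level-$d$ block, scan $d$ has just finished that block. It therefore holds the map that lifts a rounding of the block's summary to the summaries of its halves.

Process the blocks that start at the current position from largest to smallest. The rounding of each block's summary is known, either as the input or from its parent. Lift it, and store the roundings for both halves. At level zero, the lift is the layer to be output. This uses $O(\log m)$ scans and a constant number of stored roundings per level. ∎

**Theorem 2.** Under the assumptions of Theorem 1, the schedule can be produced deterministically in $N^{O(q)}\mathrm{poly}(L)$ worst-case time per slot, using $\mathrm{poly}(L)$ memory. The polynomials in $L$ do not depend on $q$.

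*Proof.* We run Algorithm 1 until time $H$ and then restart it. Every task has received exactly $u_iH$ slots at that time, so the repeated schedule is Pfair.

*Numbers.* No time beyond $K^3\max\{H,T_0\}$ is examined, so all times have $\mathrm{poly}(L)$ bits. The arc values have a common denominator equal to $H$ times a power of two, also with $\mathrm{poly}(L)$ bits.

The denominators in (5) involve only $4Jb$, powers of two, and $O(n)$ distinct rates $r_c(t)$. They too have a common multiple of polynomial length. The third term of (5) gives a link increment a unit cost that is a sum over later slots. This sum can be evaluated using $b$ dyadic ranges and at most $n$ special slots.

*Generators.* Split $G_j$ into two pieces. Let $A_j$ contain the past layer and $W_j$, and let $F_j$ contain $W_{j+1}$. The values in $F_j$ and $A_{-1}$ are fluid, so their layers can be computed directly.

For $j\ge0$, generate $A_j$ as follows. Apply Lemma 6(b) to $F_{j-1}$ to reproduce the tentative increments on $W_j$. Add them to $y(T_j)$, test (2), update $s$, and evaluate (3). This needs only $y(T_j)$ and the stored rounding of the summary of $F_{j-1}$.

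*Preparing a phase.* Compute the summaries of $A_j$ and $F_j$. Round their union by Lemma 1, with no node marked. The lift of this rounding satisfies line 3 of Algorithm 1. Generate the rounded $A_j$ once to obtain $y(T_{j+1})$, and warm up a second copy for execution. All of this takes $O(T_{j+2})$ steps.

The generator of the rounded $A_j$ calls that of the rounded $F_{j-1}$, which calls only the fluid formulas. Lemma 6 is thus nested at most twice, whatever $j$ is. Each step takes $\mathrm{poly}(L)$ time, and the memory is $\mathrm{poly}(L)$.

*Spreading the work.* For $j\ge0$, prepare phase $j$ while executing $W_{j-1}$. The data it needs were computed in the preceding preparation. The window has at least $T_j/2$ slots, so $O(K^2)$ steps per slot suffice. Phase $-1$ takes $O(KT_0)$ steps, which we charge to slot 0. Since $K=N^{O(q)}$, the bound follows. ∎

**Corollary 1.** Consider synchronous periodic implicit-deadline tasks with $q$ distinct affinity masks on $M$ identical processors. There is an RT-optimal discrete-time scheduler with time $N^{O(\min\{q,M\})}\mathrm{poly}(L)$ per slot and memory $\mathrm{poly}(L)$.

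*Proof.* Theorem 2 gives the bound in terms of $q$.

For the bound in terms of $M$, take a feasible fractional assignment of tasks to processors. Shift load around cycles of its support until the support is a forest. In this forest, at most $M-1$ tasks meet more than one processor. Shrink each task's mask to its neighbours in the forest. The task set remains feasible and has at most $2M-1$ distinct masks. Apply Theorem 2. ∎

### 2.8 Any number of classes with spare capacity

**Theorem 3.** Consider a synchronous periodic implicit-deadline task set on any flow network platform. Suppose that the supplies $(1+\varepsilon)U_g$ can be routed, for a given $\varepsilon\in(0,1]$. Then a Pfair schedule can be produced with time per slot and memory $\mathrm{poly}(L,1/\varepsilon)$.

*Proof.* Let $R=\lceil12N/\varepsilon\rceil$. Modify the task set in three steps.

1. Raise each utilization below $1/R$ to $4/R$.
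2. Raise each utilization above $1-1/R$ to 1.
3. Add to each class a dummy task with utilization in $[1/R,2/R)$, so that the class total is a multiple of $1/R$.

The added utilization is at most $6N/R\le\varepsilon/(1+\varepsilon)$. Each entry node can route one unit on its own, since it routes a positive amount and capacities are integers. The new supply vector is therefore a convex combination of $(1+\varepsilon)(U_g)_g$, routable unit vectors, and zero. Hence it is feasible.

Choose the platform flow in multiples of $1/R$. Every link rate, and every nonzero $\rho_i$, is now at least $1/R$. Run Algorithm 1 with no task declared slow, with $\alpha=2$, and with $T_0$ the smallest power of two that is at least $2nR$.

By Lemma 3, every slot from $T_0$ on is thin for every trajectory. So only the first term of (5) is needed. Lemma 4 still applies, now with $b=16\log_2(1/\eta)$ and $K=N^{O(1)}$. The proofs of Theorems 1 and 2, with $HR$ in place of $H$, give a Pfair schedule of the modified tasks within the stated bounds.

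It remains to discard surplus service, which never violates the platform constraints. A task raised to 1 runs exactly when $\lfloor u_i(t+1)\rfloor>\lfloor u_it\rfloor$. A task raised to $4/R$ executes its $a$th unit in the first slot offered to it in
$$\bigl[\lceil(a-1)/u_i\rceil,\ \lfloor a/u_i\rfloor\bigr).$$
These intervals are disjoint and longer than $R-2$. Each contains more than $(4/R)(R-2)-2>0$ offered slots. Both rules give Pfair service at the original rates. ∎

## 3 Discussion

**Complexity.** The results are complexity bounds, and we report no experiments. The constants have not been optimized, and $K$ is far too large for a practical scheduler.

The number of classes enters the exponent at one point. Lemma 5 requires up to $J$ links and queues to be thin in the same slot, and averaging achieves this with $\alpha=O(J)$. We have not removed this dependence. Polynomial time at full load remains open when both $q$ and $M$ grow. This includes the case of global tasks together with pinned tasks on an unbounded number of processors.

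**Extensibility.** Linear platform costs, such as different energy costs for different processors, can be included. Start with a minimum-cost feasible flow, which the cycle cancellation in Lemma 1 keeps optimal. Each platform arc is then constant or follows one link. By Lemma 3, its cumulative use stays within $2n$ of its fluid use. The schedule therefore has minimum long-run average cost.

The proof uses synchronous periodic releases in (6) and in the lookahead. It does not cover release offsets or sporadic tasks, and it does not try to reduce preemptions.

## 4 Related work

Lawler and Martel (1981) studied periodic multiprocessor scheduling over the hyperperiod. Baruah et al. (1996) introduced Pfairness, proved existence by flow integrality, and gave a polynomial-time rule for identical processors. BF (Zhu et al., 2011) requires fairness only at period boundaries. Cho and Easwaran (2018) use BF to make their flow networks integral. Their idea of protecting the future by a fluid reservation is the starting point of this paper.

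Moir and Ramamurthy (1999) proved that Pfair schedules exist for mixtures of pinned and global tasks. They also showed that treating pinned tasks as one supertask can fail. Holman and Anderson (2001) repaired supertasks by increasing their weights, which costs capacity. For arbitrary masks, Baruah and Brandenburg (2013) and Voronov and Anderson (2018) obtained optimality in continuous time, where tasks may switch within a slot.

The sets of tasks allowed by a platform network form a matroid. Mendoza-Cadena et al. (2026) proved that schedules with discrepancy below one exist for every matroid, using matroid intersection over a common period. The existence of the schedule in Theorem 1 is therefore known, and our contribution is its efficient online construction. Arndt et al. (2026) give a polynomial-time algorithm for all matroids with an $O(1)$ guarantee. Their setting is more general, but a constant bound does not by itself ensure that deadlines are met.

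Several of our tools are standard. Cycle cancellation appears in pipage and dependent rounding (Ageev and Sviridenko, 2004; Gandhi et al., 2006). The forest argument in Corollary 1 follows Lenstra et al. (1990) and Baruah and Brandenburg (2013). Lemma 6 saves memory by recomputation, in the manner of Hirschberg (1975).

## 5 Conclusion

We constructed an RT-optimal discrete-time scheduler for synchronous periodic implicit-deadline tasks on flow network platforms. It needs neither a hyperperiod table nor an auxiliary scheduler. Its memory is always polynomial. Its time per slot is polynomial for a fixed number of classes and, under affinities, for a fixed number of processors. The main open question is whether the time per slot can be polynomial for every fully loaded platform.
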